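# The Price of Avoiding Duplicates: Monotone Approximate Counting of Bayesian Networks with Small Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure learning calls for a weighted sum over directed acyclic graphs (DAGs). For $n$-vertex DAGs whose moralized graph has vertex cover number at most $k$, Harviainen and Koivisto (UAI 2023) gave two algorithms. One is exact and has a factor $2^{O(k^2)}$ in its running time. The other is much cheaper but may count a DAG $2^k$ times. How much accuracy does additional work buy? We answer this for monotone circuits, which model dynamic programs that only add and multiply and are fixed before the weights are seen. For some constant $\gamma>0$, all $n\ge 2k$, and $1\le\rho\le\gamma k$, we prove unconditionally that approximation ratio $2^\rho$ requires size $2^{\Omega(k^2/\rho)}$. Thus, in this model, overcounting by a factor $2^{\Omega(k)}$ is unavoidable at the cost of the cheaper algorithm. We also construct circuits that match the bound, up to a factor $O(\log^2 k)$ in the exponent, when $n$ is polynomial in $k$. Both results carry over to rejection sampling from such circuits.

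## 1 INTRODUCTION

A Bayesian network is cheap to use if its moralized graph has a small vertex cover. Korhonen and Parviainen [2015] showed that an optimal network with vertex cover number at most $k$ can be found in time $n^{2k+O(1)}$ for fixed $k$, and that the problem is W[1]-hard. Grüttemeier and Komusiewicz [2022] classified several related constraints. Harviainen and Koivisto [2023] reduced the time to $3^kn^{k+O(1)}$ and began the study of weighted counting and sampling in this class.

Counting meets an obstacle that maximization does not: a DAG with many vertex covers is generated many times. Harviainen and Koivisto offer two remedies. One removes all duplicates and takes time $2^{\binom{2k}{2}}12^kn^{2k+O(1)}$. The other takes time $(4\mathrm en/k)^{2k}n^{O(1)}$ and leaves up to $2^k$ copies of each DAG, which their sampler then removes by rejection. They show that the factor $2^k$ is nearly attained by their particular decomposition. This leaves open whether a better decomposition exists. Their #W[1]-hardness result does not settle the matter either, since it concerns exact counting in time $g(k)n^{O(1)}$.

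We ask two questions. First, can a dynamic program of similar cost overcount by only a polynomial, or at least a subexponential, factor? Second, what lies between the two remedies? We model dynamic programs by monotone circuits. For $2k\le n\le k^{O(1)}$ and ratios between $2$ and $2^{\gamma k}$, we find that the smallest circuits satisfy

$$\Omega(k^2)\;\le\;\log(\text{size})\cdot\log(\text{ratio})\;\le\;O(k^2\log^2k).$$

The two known algorithms therefore lie near the opposite ends of a single curve.

The closest earlier lower bound is in communication complexity. Klauck [2010] showed that solving $t$ instances of two-party set intersection takes linear communication, even with nondeterminism of ambiguity $2^{\epsilon t}$. We borrow his idea of comparing inputs with few and with many intersections, as well as the entropy argument of Razborov [1992]; see Göös et al. [2016] for a general theory. A circuit, however, may split its inputs differently in each summand, and it can evaluate independent instances one at a time. We prevent this with an expander, as has been done for other polynomials [Srinivasan, 2019, Cavalar et al., 2025]. The new tasks are to force an exponential error under all such splits and to fit the entangled instances into one moralized graph on $O(k)$ vertices. Our upper bound adapts the graph container method [Kleitman and Winston, 1982, Sapozhenko, 2001].

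Section 2 defines the model. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 turns to sampling, and Section 6 discusses limitations and open questions.

## 2 PROBLEM FORMULATIONS

Let $V$ be a set of $n$ vertices, and write $G_v$ for the parent set of $v$ in a DAG $G$. The *family* of $v$ is $G_v\cup\{v\}$. Two vertices are adjacent in the *moralized graph* $G_{\mathrm M}$ if some family contains both. Let $\mathcal V_k$ be the set of DAGs whose moralized graph has a vertex cover of size at most $k$. Equivalently, $\alpha(G_{\mathrm M})\ge n-k$, where $\alpha$ is the independence number. Given nonnegative weights $f_v(P)$, we want to compute

$$Z(f)=\sum_{G\in\mathcal V_k}f(G),\qquad f(G)=\prod_{v\in V}f_v(G_v).$$

### 2.1 MONOTONE CIRCUITS

A *circuit* has leaves labeled by weights $f_v(P)$ or nonnegative constants, and binary sum and product gates. Its *size* is its number of nodes. A circuit $C$ has *ratio* $R$ if

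$$Z(f)\le C(f)\le R\cdot Z(f)\qquad\text{for all nonnegative } f.$$

Both counting algorithms of Harviainen and Koivisto yield such circuits. In the cheaper one, fast subset convolution must be replaced by direct summation, which costs a factor $2^{O(k)}$.

Inputs usually list only the parent sets of nonzero weight, and we let the circuit exploit this. A *support* $\mathcal F$ specifies the allowed parent sets of each vertex. A circuit has ratio $R$ *on* $\mathcal F$ if the inequalities hold for all weights that vanish outside $\mathcal F$.

**Lemma 1.** *Suppose $C$ has ratio $R$ on $\mathcal F$, and set the weights outside $\mathcal F$ to zero. Then, as a polynomial, $C=\sum_G\kappa(G)f(G)$, where $G$ ranges over the members of $\mathcal V_k$ allowed by $\mathcal F$ and $1\le\kappa(G)\le R$.*

*Proof.* Set the allowed weights of one vertex $v$ to $\lambda$ and all other allowed weights to $1$. Then $C\le RZ=O(\lambda)$, both as $\lambda\to0$ and as $\lambda\to\infty$. The coefficients of $C$ are nonnegative, so every monomial has degree exactly one in the weights of $v$. Hence every monomial selects one parent set per vertex. Its coefficient is the value of $C$ at the indicator weights of that selection. There $Z$ equals $1$ if the selection is in $\mathcal V_k$, and $0$ otherwise. □

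We call $\kappa(G)$ the *multiplicity* of $G$, and put $\kappa(G)=0$ for $G\notin\mathcal V_k$.

## 3 LOWER BOUND

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. For all $n\ge2k$ and $1\le\rho\le\gamma k$, there is a support $\mathcal F$ such that every circuit with ratio $2^\rho$ on $\mathcal F$ has size at least $2^{\gamma k^2/\rho}$. In $\mathcal F$, each vertex has $O(k/\rho)$ potential parents, and every choice of parent sets is acyclic.*

In particular, the bound holds for circuits that have ratio $2^\rho$ on all weights.

We construct DAGs that belong to $\mathcal V_k$ only if each of $t=\Theta(\rho)$ classes contains a witness. We then show that, for a small circuit, giving one more class a second witness increases the average multiplicity by a constant factor.

### 3.1 HARD INSTANCES

Fix $d=2000$ and $c=d^2/2$. By a theorem of Friedman [2008], for any $\epsilon>0$, a large random $d$-regular graph has second adjacency eigenvalue at most $2\sqrt{d-1}+\epsilon$ with high probability. Thus, for all $t$ at least some constant $t_0\ge2$, there is a simple $d$-regular graph $H$ on $dt$ vertices with second eigenvalue at most $d/20$. It has $ct$ edges.

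**Lemma 3.** *The edges of $H$ can be partitioned into $t$ classes of size $c$ so that choosing one edge from each class, uniformly and independently, gives a matching with probability at least $0.95^t$.*

*Proof.* If the partition is uniformly random, the chosen edges form a uniformly random sequence of $t$ distinct edges. At each step, at most $2dt$ edges meet an earlier one. We thus get a matching with probability at least $(1-2d/c)^t\ge0.95^t$. Some partition does at least as well as the average. □

Fix such a partition and an integer $m\ge1$. Replace each vertex of $H$ by $m$ *players*, and each edge by a complete bipartite graph of $m^2$ *links*. We say that these lie *above* the vertex or edge they replace. A link inherits the class of its edge. Let $X$ be the set of players, and let $M=ctm^2$ be the number of links.

**Lemma 4.** *If $X$ is partitioned into parts of size at most $|X|/20$, then at most $M/10$ links have both ends in the same part.*

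*Proof.* The graph of links is $dm$-regular. Its eigenvalues are zeros and $m$ times those of $H$, so the second largest is at most $dm/20$. If $A$ is its adjacency matrix, then every part $S$ satisfies

$$\mathbf 1_S^{\top}A\mathbf 1_S\le dm\frac{|S|^2}{|X|}+\frac{dm}{20}|S|\le\frac{dm}{10}|S|.$$

The left side is twice the number of links inside $S$. Sum over the parts and use $dm|X|=2M$. □

An *assignment* $x$ gives each link $uv$ two bits: $x_{u,v}$, held by $u$, and $x_{v,u}$, held by $v$. Write $x_v$ for the $dm$ bits held by $v$. A link is *open* if both of its bits are $1$.

The support has four kinds of vertices.

- **Ground vertices.** For each edge $e$ of $H$ and each player $v$ above an endpoint of $e$, there is a parentless vertex $(e,v)$. The ground vertices of $e$ form two *sides* of size $m$, one for each endpoint.
- **Players.** Player $v$ has one allowed parent set $Q_v(x_v)$ for each value of $x_v$. It consists of all $d$ ground vertices $(e,v)$, together with each $(e,u)$ such that $uv$ is a link above $e$ and $x_{v,u}=0$.
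- **Guards.** For any two sides that belong to different edges of the same class, there is a vertex whose only allowed parent set is their union.
- **Tails.** Each player and each guard $h$ has a private child whose only allowed parent set is $\{h\}$.

The choices of allowed parent sets correspond bijectively to the assignments, and each gives a DAG $G(x)$. There are $g=2ctm$ ground vertices, and $b=dtm+2c(c-1)t$ players and guards. Put

$$n_0=g+2b,\qquad k_0=g+b-2t.$$

Then $n_0\le2k_0$, and $k_0\le Ktm$ for the constant $K=2c^2+2c+d$.

**Lemma 5.** *(i) If some class has no open link, then $G(x)\notin\mathcal V_{k_0}$. (ii) If one can pick an open link from each class so that the edges below them form a matching, then $G(x)\in\mathcal V_{k_0}$.*

*Proof.* An independent set of $G(x)_{\mathrm M}$ contains at most $b$ non-ground vertices, since each tail is adjacent to its parent. All $b$ tails can be added to any independent set of ground vertices. As $n_0-k_0=b+2t$, we have $G(x)\in\mathcal V_{k_0}$ exactly when some $2t$ ground vertices are independent.

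Within a class, the guards join all pairs of ground vertices except pairs $(e,u),(e,v)$ on opposite sides of one edge. A player's parent set meets the ground vertices of $e$ only if the player lies above an endpoint of $e$. In that case it contains just the player's own ground vertex from that side. So only $Q_u$ and $Q_v$ can contain both $(e,u)$ and $(e,v)$, and the pair is nonadjacent exactly when $uv$ is open. An independent set therefore has at most two ground vertices per class, and two only if the class has an open link. This proves (i).

For (ii), take the $t$ nonadjacent pairs given by the links. No guard joins different classes. No player joins two of the pairs, because the edges of $H$ involved in its parent set share an endpoint. □

### 3.2 FROM CIRCUITS TO PRODUCTS

Call a function of assignments a *fine product* if it has the form

$$\varphi(x)=\prod_i\varphi_i\big((x_v)_{v\in X_i}\big),$$

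where each $\varphi_i$ is nonnegative and the sets $X_i$ partition $X$ into parts of size at most $|X|/20$. The next lemma iterates a standard decomposition [Valiant, 1980, Martens and Medabalimi, 2014].

**Lemma 6.** *If a circuit of size $s$ computes a nonzero polynomial $\sum_x\kappa(x)\prod_{v\in X}y_{v,x_v}$ in the variables $y_{v,x_v}$, then $\kappa$ is a sum of at most $(6^8s)^{255}$ fine products.*

*Proof.* Eliminate nodes that compute zero or do not feed the output. There is no cancellation, so for each remaining node some fixed monomial completes all of its monomials to monomials of the output. Hence each node has a *scope* $S\subseteq X$: its monomials contain exactly one variable of each player in $S$, and no others. A sum gate has the scope of its inputs. The scope of a product gate is the disjoint union of the scopes of its inputs.

Call a node *heavy* if its scope has more than $2|X|/3$ players. For $|X|\ge2$, no leaf is heavy. Expand the output downward through heavy gates, following both inputs of a sum and the input of larger scope of a product, with ties broken arbitrarily. Stop at the first nodes that are not heavy. This writes the output as

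$$\sum_q q\cdot h_q,$$

where $q$ ranges over at most $s$ nodes whose scopes have size in $(|X|/3,\,2|X|/3]$. Here $h_q$ is the sum, over the paths followed to $q$, of the product of the inputs not followed. Its scope is the complement of the scope of $q$. All $h_q$ can be computed top-down with at most two new gates per wire, so each has a circuit of size at most $6s$.

Repeat this step on every factor whose scope is still larger than $|X|/20$. Eight rounds suffice, since $(2/3)^8<1/20$. A resulting term involves at most $2^8-1$ splits, each with at most $6^8s$ alternatives. Taking coefficients proves the claim. □

### 3.3 DUPLICATES MULTIPLY

A *frame of level $j$* marks two links in each of $j$ classes and one link in each remaining class. It also names one end of every unmarked link as its *owner*. A frame defines a random assignment as follows. Both bits of a marked link are $1$. On an unmarked link, the owner's bit is an independent fair coin and the other bit is $0$. Thus exactly the marked links are open.

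Let $a_j(\varphi)$ be the expected value of $\varphi(x)$ when $x$ is drawn from a uniformly random frame of level $j$. Put $\delta=10^{-5}$.

**Lemma 7.** *Let $\varphi$ be a fine product that is at most $R$ everywhere and vanishes whenever some class has no open link. For $0\le j\le t/2$,*

$$a_{j+1}(\varphi)\ge1.4\,a_j(\varphi)-10R\exp(-\delta M).$$

*Proof.* Call a link *split* if its ends lie in different parts of $\varphi$. The *candidates* of a frame are the unmarked links in its singly marked classes. A frame of level $j$ has $(t-j)(cm^2-1)\ge0.4M$ candidates. By Lemma 4, at least three quarters of them are split.

Draw a uniform frame $\omega$ of level $j$ and a uniform candidate $\ell$. Let $\Phi=\Phi(\omega)$ be the expectation of $\varphi$ under $\omega$. Order the ends of each link arbitrarily, and let $\Phi_{00},\Phi_{01},\Phi_{10},\Phi_{11}$ be the same expectation with the bits of $\ell$ overwritten as indicated. Define

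$$\Delta_1=|\Phi_{10}-\Phi_{00}|,\qquad\Delta_2=|\Phi_{01}-\Phi_{00}|.$$

Let $\Delta=\Delta_1$ if the first end owns $\ell$, and $\Delta=\Delta_2$ otherwise. Then $|\Phi-\Phi_{00}|=\Delta/2$ and $\Delta\le2\Phi$. The owner of $\ell$ is uniform given everything else, and it does not affect $\Delta_1$ or $\Delta_2$. Hence $\mathbb E[\Delta_1+\Delta_2]=2\,\mathbb E[\Delta]$.

*Step 1: a typical bit has little influence.* Fix $\omega$ with $\Phi\ge R\exp(-\delta M)$, and reweight the uniform distribution of the owners' bits by $\varphi/\Phi$. This density is at most $\exp(\delta M)$, so the new distribution has Kullback–Leibler divergence at most $\delta M$ nats from the uniform one. The divergences of its one-bit marginals therefore sum to at most $\delta M$.

After reweighting, the owner's bit of $\ell$ is $0$ with probability $\Phi_{00}/(2\Phi)$, which differs from $1/2$ by $\Delta/(4\Phi)$. By Pinsker's inequality, the sum of $\Delta^2$ over the candidates is at most $8\delta M\Phi^2$. Consequently,

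$$\mathbb E[\Delta\mid\omega]\le\sqrt{20\delta}\,\Phi\le0.02\,\Phi.$$

For the remaining frames we use $\Delta\le2\Phi$, and obtain

$$\mathbb E[\Delta]\le0.02\,a_j(\varphi)+2R\exp(-\delta M).\tag{1}$$

*Step 2: opening a link preserves most of the mass.* Call $\ell$ *good* if it is split and $\Phi_{00}>0$. Given the frame, all bits are independent. So for a split link, the product form of $\varphi$ gives $\Phi_{00}\Phi_{11}=\Phi_{10}\Phi_{01}$. For a good link, it follows that

$$\Phi_{11}=\frac{\Phi_{10}\Phi_{01}}{\Phi_{00}}\ge\Phi_{00}-\Delta_1-\Delta_2.$$

Indeed, this is trivial if some $\Delta_i\ge\Phi_{00}$, and otherwise $\Phi_{10}\Phi_{01}\ge(\Phi_{00}-\Delta_1)(\Phi_{00}-\Delta_2)$. Writing brackets for indicators, we get for every candidate

$$[\ell\text{ good}]\,\Phi_{11}\;\ge\;[\ell\text{ split}]\,\Phi_{00}-\Delta_1-\Delta_2\;\ge\;[\ell\text{ split}]\,\Phi-\tfrac12\Delta-\Delta_1-\Delta_2.$$

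Taking expectations and applying (1),

$$\mathbb E\big[[\ell\text{ good}]\,\Phi_{11}\big]\ge0.75\,a_j(\varphi)-2.5\,\mathbb E[\Delta]\ge0.7\,a_j(\varphi)-5R\exp(-\delta M).\tag{2}$$

*Step 3: only one of two marks can be good.* Mark $\ell$ and forget its owner. The result $\omega'$ is a uniform frame of level $j+1$, and $\Phi_{11}=\Phi(\omega')$. Given $\omega'$, the link $\ell$ is uniform among the marks of the doubly marked classes. Whether $\ell$ is good depends only on $\omega'$ and $\ell$.

Suppose both marks $\ell,\ell'$ of one class of $\omega'$ are good. Then there are assignments $x,x'$ with $\varphi(x),\varphi(x')>0$ that are consistent with $\omega'$, except that $x$ has bits $00$ on $\ell$ and $x'$ has bits $00$ on $\ell'$. Let $X_i$ be a part containing an end of $\ell$. Let $x''$ agree with $x$ on the players in $X_i$ and with $x'$ on all others. Every factor of $\varphi$ is positive at $x''$, so $\varphi(x'')>0$.

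However, this class has no open link in $x''$:

- The end of $\ell$ in $X_i$ holds a zero.
- The link $\ell'$ is split, so it has an end outside $X_i$, and that end holds a zero.
- On each unmarked link, the non-owner holds a zero in both $x$ and $x'$.

This contradicts the assumption on $\varphi$. Hence, given $\omega'$, the link $\ell$ is good with probability at most $1/2$. The left side of (2) is thus at most $a_{j+1}(\varphi)/2$, which proves the lemma. □

*Proof of Theorem 2.* Let $t=\max\{t_0,\lceil10\rho\rceil\}$ and $m=\lfloor k/(Kt)\rfloor$. If $\gamma$ is small enough, then $m\ge1$, and so $m=\Theta(k/\rho)$ and $M=\Theta(k^2/\rho)$.

Take the support of Section 3.1, for which $k_0\le k$. Add $k-k_0$ components that each consist of one forced edge. Each raises the vertex cover number by exactly one. There are now $n_0+2(k-k_0)\le2k$ vertices, and we add isolated vertices to reach $n$. This is $\mathcal F$. Lemma 5 holds for it with $k$ in place of $k_0$, and every vertex has $O(m)$ potential parents.

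Let a circuit of size $s$ have ratio $R=2^\rho\le2^{t/10}$ on $\mathcal F$. Substitute $0$ for the disallowed weights and $1$ for the single allowed weight of each non-player. By Lemmas 1 and 6, the multiplicity $\kappa(x)$ of $G(x)$ is a sum of $N\le(6^8s)^{255}$ fine products. Each is at most $\kappa\le R$, and by Lemma 5(i) each vanishes when some class has no open link. Summing Lemma 7 over them gives

$$a_{j+1}(\kappa)\ge1.4\,a_j(\kappa)-10NR\exp(-\delta M)\qquad(0\le j\le t/2).$$

By Lemmas 3 and 5(ii), $a_0(\kappa)\ge0.95^t$.

Suppose that $10NR\exp(-\delta M)\le0.1\cdot0.95^t$. Induction then gives $a_j(\kappa)\ge1.3^j\cdot0.95^t$ for all $j\le\lceil t/2\rceil$. Hence

$$R\ge a_{\lceil t/2\rceil}(\kappa)\ge\big(0.95\sqrt{1.3}\big)^t>1.08^t>2^{t/10},$$

a contradiction. Since $\delta M\ge\delta ct=20t$, we conclude that

$$N>\frac{0.95^t\exp(\delta M)}{100R}\ge\frac{\exp(\delta M/2)}{100}.$$

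Therefore $\log_2 s\ge\Omega(k^2/\rho)-O(1)$, with absolute constants. As $k^2/\rho\ge1/\gamma^2$, the claim follows for a small enough $\gamma$. □

**Corollary 8.** *Let $n=2k$ and $k\to\infty$.*

1. *Circuits of size $2^{O(k)}$ have ratio $2^{\Omega(k)}$, even on supports with a constant number of potential parents per vertex.*
2. *Circuits of size $n^{O(k)}$ have ratio $2^{\Omega(k/\log k)}$, even on supports of polynomial size.*
3. *Circuits of ratio $n^{O(1)}$ have size $2^{\Omega(k^2/\log k)}$.*

*Proof.* Apply Theorem 2 with $\rho=\epsilon k$, $\rho=\epsilon k/\log k$, and $\rho=\Theta(\log k)$, respectively. Here $\epsilon>0$ is small in terms of the constant in the size bound. Each vertex has $2^{O(k/\rho)}$ allowed parent sets. □

At $n=2k$, the cost $(4\mathrm en/k)^{2k}n^{O(1)}$ is $2^{O(k)}$. So no monotone dynamic program of that cost improves the $2^k$-approximation of Harviainen and Koivisto to a $2^{o(k)}$-approximation.

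## 4 UPPER BOUND

We now show that additional work does buy accuracy, at nearly the rate that Theorem 2 permits. The idea is to guess a few vertices of an independent set so that the rest of it lies in a sparse subgraph. That subgraph has a short description and can be examined exactly. Only the guess causes duplicates.

For a DAG $G$, let $U$ be the set of vertices that have a child, and call the other vertices *sinks*. Let $B\subseteq U$ be the set of parents of sinks. Put $L=U\setminus B$ and $J=G_{\mathrm M}[L]$. The size bound below is the core bound of Korhonen and Parviainen [2015].

**Lemma 9.** *A DAG $G$ belongs to $\mathcal V_k$ if and only if $\alpha(J)\ge|U|-k$. In that case $|U|\le2k$.*

*Proof.* In $G_{\mathrm M}$, a sink is adjacent only to its parents. So the sinks can be added to any independent set of $J$. Conversely, the families of the sinks are $n-|U|$ cliques that cover $V\setminus L$. Hence $\alpha(G_{\mathrm M})=n-|U|+\alpha(J)$, which proves the equivalence.

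Now let $S$ be a vertex cover of $G_{\mathrm M}$ with $|S|\le k$. Each vertex of $U\setminus S$ has a child in $S$, and each vertex of $S$ has at most one parent outside $S$. Thus $|U|\le2k$. □

**Theorem 10.** *For $n\ge2k$ and $1\le\rho\le k$, there is a circuit with ratio $2^\rho$ and size at most*

$$n\,(n/k)^{2k}\cdot2^{O\left((k^2/\rho)\,\log(2k)\,\log(2k/\rho)\right)}.$$

*It can be constructed in time $n^{O(1)}$ times this bound.*

*Proof.* Let $r\ge0$ be the largest integer with $\sum_{i\le r}\binom{2k}{i}\le2^\rho$. Put $y=2k/(r+1)\ge1$ and $D=\lfloor y\rfloor$. The maximality of $r$ gives $(\mathrm ey)^{2k/y}>2^\rho$, that is, $y/\log_2(\mathrm ey)<2k/\rho$. Hence

$$D=O\big((k/\rho)\log(2k/\rho)\big).\tag{3}$$

Fix sets $B\subseteq U\subseteq V$ with $|U|\le2k$, and let $L=U\setminus B$. All parent sets considered below are subsets of $U$.

*The sinks.* Let $\mathrm{peri}_U(B)$ be the total weight of the choices of parent sets for $V\setminus U$ whose union is exactly $B$. As in Harviainen and Koivisto [2023, Lemma 8], process these vertices one at a time and keep the union so far as the state. This computes the values for all $B$ with $O(16^kn)$ gates.

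*The other vertices.* A choice of parent sets for $U$ determines $J$, because the families of sinks avoid $L$. A *box* is a set of such choices of the form $\prod_{v\in U}\mathcal B_v$. Its total weight $\prod_{v\in U}\sum_{P\in\mathcal B_v}f_v(P)$ takes $2^{O(k)}$ gates.

A *scan* goes through a list of at most $4k^2$ yes-or-no questions, each about the parent set of a single vertex. It reports the first question answered positively, or that there is none. The outcomes of a scan partition any box into at most $4k^2+1$ boxes. One scan can find a $J$-neighbor of $u$ in a given set $S$: ask, for all $w\in S\setminus\{u\}$ and $v\in U$, whether the family of $v$ contains $u$ and $w$.

For each $T\subseteq L$ with $|T|\le r$, consider the following deterministic test.

1. Repeatedly scan for an unremoved vertex of $U$ whose parents have all been removed, and remove it. Reject unless all of $U$ is removed. This checks acyclicity.
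2. For each $u\in L$, scan for a child in $U$. Reject if there is none.
3. For each $u\in L$, scan for a neighbor in $T$. Reject if $T$ is not independent. Let $W$ be the set of vertices in $L\setminus T$ with no neighbor in $T$.
4. For each $u\in W$, scan up to $D$ times for a new neighbor in $W$. This determines the set $W'$ of vertices of $W$ with fewer than $D$ neighbors in $W$, and it determines $J[W']$.
5. Accept if and only if $|T|+\alpha(J[W'])\ge|U|-k$.

The test makes at most $2k(D+3)$ scans, and their outcomes determine the verdict. The accepted choices therefore form at most $(4k^2+1)^{2k(D+3)}$ disjoint boxes. Let $\mathrm{acc}(U,B,T)$ be their total weight, and define

$$C=\sum_{U,B}\mathrm{peri}_U(B)\sum_T\mathrm{acc}(U,B,T).$$

*Ratio.* By steps 1 and 2, every monomial of $C$ describes a DAG $G$, and it arises only from the sets $U$ and $B$ of that DAG. Its coefficient is the number of sets $T$ that the test accepts, which is at most $2^\rho$. If some $T$ is accepted, then $T$ together with a largest independent set of $J[W']$ is independent in $J$. So $G\in\mathcal V_k$ by Lemma 9.

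Conversely, let $G\in\mathcal V_k$, and let $I$ be a largest independent set of $J$. Start with $T=\emptyset$ and $W=L$. While some $u\in I\cap W$ has at least $D$ neighbors in $W$, add $u$ to $T$ and delete $u$ and its neighbors from $W$. Each round deletes at least $D+1>2k/(r+1)$ vertices, so there are at most $r$ rounds. At the end, $W$ is the set found in step 3 and $I\setminus T\subseteq W'$. By Lemma 9, the test accepts $T$. Thus the coefficient of $G$ is at least $1$.

*Size.* There are at most $(\mathrm en/(2k))^{2k}$ sets $U$. Each contributes $n\,2^{O(kD\log(2k))}$ gates, and (3) gives the stated bound. To construct the circuit, enumerate the outcomes of the scans and compute each verdict by exhaustive search in time $2^{O(k)}$. □

If $n\le k^{O(1)}$, the factor $n(n/k)^{2k}$ is absorbed into the exponential. Theorems 2 and 10 then give the trade-off stated in the introduction.

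## 5 SAMPLING

Suppose $Z(f)>0$. An evaluated circuit supports *stochastic backtracking*: starting at the output, follow both inputs of each product gate, and one input of each sum gate with probability proportional to its value. This proposes $G$ with probability $\kappa(G)f(G)/C(f)$. An *exact rejection sampler* accepts each proposal with a probability depending on $G$ and $f$, chosen so that accepted DAGs have distribution $f(G)/Z(f)$.

**Corollary 11.** *Let $n,k,\rho$, and $\mathcal F$ be as in Theorem 2. Let $C$ have a finite ratio on $\mathcal F$ and size less than $2^{\gamma k^2/\rho}-2$. For some weights supported on $\mathcal F$, every exact rejection sampler with proposals from $C$ accepts with probability less than $2^{-\rho}$.*

*Proof.* Let $\kappa_{\min}$ and $\kappa_{\max}$ be the extreme nonzero multiplicities. Multiplying $C$ by $1/\kappa_{\min}$ adds two nodes and gives ratio $\kappa_{\max}/\kappa_{\min}$. By Theorem 2, this ratio exceeds $2^\rho$.

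If all allowed weights are positive, exactness forces $G$ to be accepted with probability $\lambda/\kappa(G)$ for some $\lambda\le\kappa_{\min}$. The overall acceptance probability is then at most $\kappa_{\min}Z(f)/C(f)$. Give weight $1$ to the parent sets of a DAG of multiplicity $\kappa_{\max}$, and weight $\eta$ to all other allowed parent sets. As $\eta\to0$, the bound tends to $\kappa_{\min}/\kappa_{\max}<2^{-\rho}$. □

In the other direction, we count arithmetic operations and random draws at unit cost.

**Corollary 12.** *Let $n\ge2k$ and $1\le\rho\le k$. After preprocessing within the time bound of Theorem 10, a DAG in $\mathcal V_k$ can be sampled with probability proportional to its weight in expected time $4^\rho n^{O(1)}$.*

*Proof.* Build the circuit of Theorem 10, using balanced trees for long sums, and evaluate it. Also store the decision trees of the tests with their verdicts. Backtracking then takes time $n^{O(1)}$. Given a proposal $G$, compute $\kappa(G)$ by following at most $2^\rho$ stored trees, and accept with probability $1/\kappa(G)$. The expected number of proposals is $C(f)/Z(f)\le2^\rho$. □

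For any fixed $\epsilon>0$, this gives expected time $2^{\epsilon k}n^{O(1)}$ per sample, compared with $4^kn^{O(1)}$ for the sampler of Harviainen and Koivisto. The price is an additional factor $k^{O(k)}$ in preprocessing.

## 6 CONCLUDING REMARKS

We determined, up to logarithmic factors in the exponent and for $n$ polynomial in $k$, how large a monotone circuit must be to limit duplicate counting under the vertex cover constraint. The hard support allows only $4^M=2^{O(k^2/\rho)}$ DAGs. On it, a circuit with ratio $2^\rho$ is thus at most polynomially smaller than a list of all of them.

The lower bound is asymptotic, and our constant $\gamma$ is very small. The bound does not cover algorithms that subtract or that adapt their recurrences to the numerical weights. Nor does it cover Monte Carlo estimation, which attains arbitrary precision from the cheaper circuit [Harviainen and Koivisto, 2023, Theorem 14].

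Two questions remain. First, can ratio $2^{\epsilon k}$ be achieved for every fixed $\epsilon>0$ with size $2^{O(k)}$ at $n=2k$? Theorem 10 gives size $k^{O(k)}$, and Theorem 2 does not exclude the improvement. Second, does a similar trade-off hold for circuits that are compiled separately for each weight function?
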